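\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{mtheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\Fits}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\vec 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}

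\title{A Simple Algorithm for Semirandom Planted CSPs via Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Guruswami, Hsieh, Kothari and Manohar: given a planted Boolean $k$-CSP with worst-case clause structure, random literal negations and $\tilde O(n^{k/2})$ constraints, one can satisfy a $1-o(1)$ fraction of the constraints in polynomial time.

The original proof uses expander decomposition and relative spectral approximation to show that certain SDPs have unique optima. We replace these tools with a reduction from search to sum-of-squares refutation. To decode a noisy XOR instance, we split it into $O(\log m)$ batches, where $m$ is the number of constraints, project each batch onto a fixed convex set, and average. We then repeat the computation on a simulated instance whose answer we know. With high probability the two runs have nearly the same error in every coordinate, so the simulation shows which coordinates of the real run are correct.
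\end{abstract}

\section{Introduction}
\label{sec:intro}

In the worst case, knowing that a constraint satisfaction problem (CSP) is satisfiable is of little help in solving it. For $3$-SAT, it is $\mathsf{NP}$-hard to beat a random assignment by a constant even on satisfiable instances~\cite{Has01}.

\parhead{Random and semirandom instances.}
Random instances are much easier. A random $k$-CSP on $n$ variables with $\tilde O(n^{k/2})$ constraints can be \emph{refuted} in polynomial time~\cite{CGL07,AOW15,BM16}, and at the same density one can \emph{find} a planted solution~\cite{FPV15}. The semirandom model, which for CSPs goes back to Feige~\cite{Fei07}, asks how much randomness these results need. An adversary decides which variables appear in each constraint, and only the literal negations are random. Abascal, Guruswami and Kothari~\cite{AGK21} showed that $\tilde O(n^{k/2})$ constraints still suffice for refutation. Guruswami, Hsieh, Kothari and Manohar~\cite{GHKM23} then proved the same for search.

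\begin{mtheorem}[\cite{GHKM23}, informal]
\label{thm:informal}
Given a semirandom planted $k$-CSP with $\tilde O(n^{k/2})$ constraints, one can, in polynomial time and with high probability, find an assignment of value $1-o(1)$.
\end{mtheorem}

\parhead{Search vs.\ refutation.}
The proof in \cite{GHKM23} does not go through refutation, and the authors explain why. The problem reduces to noisy XOR equations, for which refutation yields a guess of the noiseless right-hand sides that is \emph{mostly} correct. Gaussian elimination, however, needs equations that are \emph{all} correct. To obtain these, they decompose the hypergraph into spread bipartite pieces, turn each piece into a graph, prune it, and cut it into expanders. They prove a relative spectral approximation theorem for correlated subsamples, deduce that an SDP on each expander has a unique optimum, and finally pass from pairs of equations back to single equations.

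We know of no other proof of Theorem~\ref{thm:informal}. The later search algorithms of \cite{BHLM26,Kot26,AMX26} assume a random or expanding hypergraph.

\parhead{Our key idea.}
Mostly correct guesses are enough, provided that we have many independent ones. Their average is concentrated in every coordinate. It may be concentrated around a wrong value in a few coordinates, but by the symmetry of linear equations, the location of these coordinates does not depend on the planted assignment. The algorithm can therefore find them by planting an assignment of its own and watching where it fails. None of the steps listed above is needed, and odd and even $k$ are handled together.

\subsection{The semirandom planted model and our results}

\begin{definition}[Semirandom planted CSPs~\cite{GHKM23}]
Fix a predicate $P\colon\Fits^k\to\{0,1\}$ and a distribution $Q$ supported on $P^{-1}(1)$. Let $x^*\in\Fits^n$ and the scopes $\vec C_1,\dots,\vec C_m\in[n]^k$ be arbitrary; repetitions are allowed. Draw $y_1,\dots,y_m$ independently from $Q$ and set $\ell_j=y_j\odot x^*|_{\vec C_j}$, where $\odot$ is the entrywise product. The instance $\Psi$ consists of the constraints $P(\ell_j\odot x|_{\vec C_j})=1$ for $j\in[m]$. We write $\val_\Psi(x)$ for the fraction of them that $x$ satisfies.
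\end{definition}

The algorithm sees $P$, the scopes and the negations $\ell_j$. It sees neither $x^*$ nor $Q$. The first assertion below is the main theorem of \cite{GHKM23}, with the same parameters.

\begin{mtheorem}[Formal version of Theorem~\ref{thm:informal}]
\label{thm:main}
There is a universal constant $c$ such that for every fixed $k$ there is a deterministic polynomial-time algorithm with the following property. If $\eps\in(0,1)$ and $\Psi$ is a semirandom planted $k$-CSP with
\[
m\ge c^k n^{k/2}\cdot\frac{\log^3 n}{\eps^9}
\]
constraints, then with probability $1-1/\poly(n)$ over $\Psi$ the algorithm outputs $x$ with $\val_\Psi(x)\ge1-\eps$. For a randomized algorithm, $m\ge c^kn^{k/2}\log^2n/\eps^7$ suffices.
\end{mtheorem}

As in \cite{FPV15,GHKM23}, the main case is that of noisy linear equations.

\begin{definition}[Noisy planted XOR]
Let $\cH=(C_1,\dots,C_m)$ be any list of subsets of $[n]$ of size at most $k$, and write $x_C=\prod_{i\in C}x_i$. A noisy $k$-XOR instance with planted assignment $x^*\in\Fits^n$ and \emph{bias} $\gamma\in(0,1]$ has right-hand sides $b_j=\xi_jx^*_{C_j}$, where $\xi_1,\dots,\xi_m$ are independent signs of mean $\gamma$. The noise rate is thus $\eta=(1-\gamma)/2$.
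\end{definition}

\begin{mtheorem}[Decoding noisy XOR]
\label{thm:xor}
Let $k\ge2$ and $\eps\in(0,1)$, and suppose that
\[
m\ge c_1\, k\,n^{k/2}\cdot\frac{\log n\,\log m}{(\eps\gamma)^3}
\]
for a universal constant $c_1$. There is a randomized algorithm that, given $\cH$, $b$ and $\gamma$, runs in time polynomial in $n^k$ and the input length and outputs a set $\cD\subseteq[m]$ and signs $(\hat b_j)_{j\notin\cD}$. The set $\cD$ is chosen without reading $b$. With probability $1-O(m^{-3})$, we have $|\cD|\le\eps m$ and $\hat b_j=x^*_{C_j}$ for every $j\notin\cD$.
\end{mtheorem}

This takes the place of \cite[Theorem 3]{GHKM23}, which needs order $k^4n^{k/2}\log^3n/(\eps^5\gamma^4)$ equations but chooses the discarded set deterministically. For Theorem~\ref{thm:main} the difference does not matter, because the CSP instance can supply the coins.

\parhead{Earlier ideas that we use.}
Barak and Moitra~\cite{BM16} viewed sum-of-squares refutation as a bound on Rademacher complexity and used it to predict unseen entries of a tensor; see also \cite{Vad17,KL18}. The error bound for projection onto a convex set is standard (see, e.g., \cite{CJ13}). The plan of recovering approximately and then exactly appears in \cite{BHLM26}, whose second step needs a random hypergraph. Averaging over disjoint batches is the usual way to boost confidence. Finding reliable positions by simulating a decoder on a known codeword is familiar from coding theory, for example from the construction of polar codes~\cite{Ari09}. Our contribution is the observation that these ideas combine to give exact recovery on an arbitrary hypergraph.

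The other parts adapt known arguments, and we prove them in full. The reduction to XOR is that of \cite{GHKM23}, except for how we guess $Q$. The refutation bound uses the Cauchy--Schwarz trick as in \cite{CGL07}, the heavy/light split of \cite{AGK21} and the diagonal reweighting of \cite{HKM23}. The idea of taking coins from the input appears in \cite{GW02}.

\section{Technical Overview}
\label{sec:overview}

We sketch the proof of Theorem~\ref{thm:xor}. Let $z^*=(x^*_{C_j})_{j\in[m]}$, so that the input is $b=z^*\odot\xi$. Let $K\subseteq[-1,1]^m$ be the sum-of-squares relaxation of the set of all possible vectors $z^*$.

\subsection{Approximate recovery from one batch}

Keep a random $1/T$ fraction of the coordinates of $b$, multiply them by $T/\gamma$, and set the others to zero. The result is $z^*$ plus an error of mean zero. Refutation says that no point of $K$ correlates with random signs. It follows that projecting onto $K$ removes almost all of the error, as long as $m/T$ is above the refutation threshold. The projection is close to $z^*$ in most of the $m$ coordinates, including those that we set to zero.

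\subsection{Exact recovery by simulation}

Split the equations into $T=\Theta(\log m)$ batches, and let $F(b)$ be the average of the $T$ projections. Multiplication by $z^*$ is an isometry that preserves $K$, so
\[
F(b)=z^*\odot F(\xi).
\]
The sign of $F(b)_j$ is therefore correct exactly when $F(\xi)_j>0$. We cannot compute $F(\xi)$, but we can draw fresh noise $\xi'$ and compute $F(\xi')$. Once the batches are fixed, $F(\xi)_j$ and $F(\xi')_j$ are identically distributed averages of $T$ independent bounded variables. With high probability they differ by at most $1/4$ for \emph{every} $j$. So it is safe to keep all $j$ with $F(\xi')_j\ge1/2$, and by approximate recovery almost every $j$ is kept.

The hardness barrier discussed in \cite[Section 2.2]{GHKM23} concerns rounding a single approximate solution with arbitrary errors. It does not apply here, since we can sample from the distribution of our errors.

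\subsection{Organization}

Section~\ref{sec:prelims} collects standard facts. Section~\ref{sec:csp} derives the randomized form of Theorem~\ref{thm:main} from Theorem~\ref{thm:xor}. Section~\ref{sec:xor} reduces Theorem~\ref{thm:xor} to a refutation bound, which Section~\ref{sec:width} proves. Appendix~\ref{app:coins} removes the coins.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Notation.}
We assume $n\ge2$. Logarithms are natural and implied constants are universal. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letters $\sigma_1,\sigma_2,\dots$ always denote independent uniform signs.

\subsection{Concentration inequalities}

\begin{fact}[Bounded differences~\cite{McD89}]
\label{fact:mcd}
Let $Z$ be a function of $s$ independent random variables that changes by at most $R$ when any one of them is changed. Then $\Pr[Z\ge\E Z+a]\le\exp(-2a^2/(sR^2))$ for all $a>0$.
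\end{fact}
When $Z$ is a sum, this is Hoeffding's inequality.

\begin{fact}[Matrix Khintchine~{\cite[Theorem 4.1.1]{Tro15}}]
\label{fact:khintchine}
For symmetric $N\times N$ matrices $A_i$, we have $\E\|\sum_i\sigma_iA_i\|\le\sqrt{2\,\|\sum_iA_i^2\|\,\log(2N)}$.
\end{fact}

\subsection{Pseudo-expectations and projections}

Polynomials in $x_1,\dots,x_n$ are multiplied modulo $x_i^2=1$. A \emph{pseudo-expectation} of degree $2d$ is a linear functional $\pE$ on polynomials of degree at most $2d$ such that $\pE[1]=1$ and $\pE[f^2]\ge0$ whenever $\deg f\le d$. Applying this to $f-\pE[f]$ gives $(\pE[f])^2\le\pE[f^2]$. We take $d=k$ everywhere except in Remark~\ref{rem:subexp}.

For a list $\cH=(C_1,\dots,C_m)$ of sets of size at most $k$, let
\[
K(\cH)=\big\{(\pE[x_{C_1}],\dots,\pE[x_{C_m}]) : \pE\text{ is a pseudo-expectation}\big\}.
\]
This is a compact convex subset of $[-1,1]^m$, and it contains the all-ones vector $\one$. Let $\Pi(v)$ be the unique point of $K(\cH)$ nearest to $v\in\R^m$.

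\begin{fact}
\label{fact:proj}
For every $v\in\R^m$ the following hold.
\begin{enumerate}
\item[(1)] $\ip{v-\Pi(v),\,z-\Pi(v)}\le0$ for all $z\in K(\cH)$.
\item[(2)] If $x^*\in\Fits^n$ and $z^*=(x^*_{C_j})_{j}$, then $\Pi(z^*\odot v)=z^*\odot\Pi(v)$.
\item[(3)] For rational $v$, a vector within distance $1/10$ of $\Pi(v)$ can be computed deterministically in time polynomial in $n^d$ and the bit length of $v$.
\end{enumerate}
\end{fact}
\begin{proof}
Item (1) is the optimality condition for the nearest point. If $\pE$ is a pseudo-expectation, then so is $f\mapsto\pE[f(x^*\odot x)]$. Hence the isometry $z\mapsto z^*\odot z$ maps $K(\cH)$ onto itself, which gives (2).

For (3), the feasible moment vectors $(\pE[x_S])_{1\le|S|\le2d}$ are defined by one semidefinite constraint of size $n^{O(d)}$. They lie in the cube with sides $[-1,1]$ and include a ball of radius $n^{-O(d)}$ about the origin. The ellipsoid method~\cite{GLS88} therefore finds $z\in K(\cH)$ with $\|z-v\|^2\le\|\Pi(v)-v\|^2+1/100$. By (1), $\|z-\Pi(v)\|^2\le1/100$.
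\end{proof}

\section{From Planted CSPs to Noisy XOR}
\label{sec:csp}

In this section we deduce the randomized form of Theorem~\ref{thm:main} from Theorem~\ref{thm:xor}, following \cite[Section 4]{GHKM23}. A satisfiable instance with $k=1$ can be solved by inspection, so assume $k\ge2$.

\parhead{Setup.}
For $S\subseteq[k]$ let $\gamma_S=\E_{y\sim Q}[y_S]$, so that $Q(y)=2^{-k}\sum_S\gamma_Sy_S$. Put
\[
\theta=2^{-k-3}\eps,\qquad \cS=\{S\ne\emptyset:|\gamma_S|\ge\theta\},\qquad x_{j,S}=\prod_{i\in S}x_{\vec C_j(i)}.
\]
For $S\in\cS$, let $\psi^{(S)}$ be the system of equations $x_{j,S}=\sgn(\gamma_S)\,(\ell_j)_S$ for $j\in[m]$. Since $(\ell_j)_S=(y_j)_S\,x^*_{j,S}$, this is a noisy $k$-XOR instance with planted assignment $x^*$ and bias $|\gamma_S|\ge\theta$.

\begin{claim}
\label{claim:round}
With probability at least $1-e^{-\eps^2m/32}$, the following holds for all $J\subseteq[m]$ and $x\in\Fits^n$. If $x_{j,S}=x^*_{j,S}$ for all $j\in J$ and $S\in\cS$, then $x$ satisfies at least $|J|-3\eps m/8$ constraints.
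\end{claim}
\begin{proof}
Let $j\in J$. The Fourier expansions of $Q(\ell_j\odot x|_{\vec C_j})$ and $Q(y_j)$ differ only in terms with $|\gamma_S|<\theta$, so the two numbers differ by at most $2\theta$. If $Q(y_j)>2\theta$, then $\ell_j\odot x|_{\vec C_j}$ is in the support of $Q$, and $x$ satisfies constraint $j$. The events $Q(y_j)\le2\theta$ are independent, and each has probability at most $2^{k+1}\theta=\eps/4$. By Fact~\ref{fact:mcd}, at most $3\eps m/8$ of them occur, except with probability $e^{-\eps^2m/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for randomized algorithms]
At the threshold $m=c^kn^{k/2}\log^2n/\eps^7$ we have $\log m=O(k\log c\cdot\log n/\eps)$, and $m/\log m$ is increasing. So for large $c$ the hypothesis gives $m\ge c_1kn^{k/2}\log n\log m/\theta^6$.

\parhead{Step 1: known $Q$ and $\eps$.}
Apply Theorem~\ref{thm:xor} to each $\psi^{(S)}$, with $\theta$ in place of $\eps$. Let $J$ be the set of indices that no call discards. With probability $1-O(2^km^{-3})$, we have $|J|\ge(1-2^k\theta)m=(1-\eps/8)m$ and we learn $x^*_{j,S}$ for all $j\in J$ and $S\in\cS$. The equations $x_{j,S}=x^*_{j,S}$ form a consistent linear system over $\mathbb F_2$, which we solve by Gaussian elimination. By Claim~\ref{claim:round}, the solution has value at least $1-\eps/2$, except with probability $e^{-\eps^2m/32}\le m^{-3}$.

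\parhead{Step 2: guessing $Q$ and $\eps$.}
At the cost of increasing $c$, we may round $\eps$ down to a power of two; the hypothesis ensures $\eps\ge1/m$. Run Step 1 for each such $\eps$ and each distribution $Q'$ on $P^{-1}(1)$ whose probabilities are multiples of $m^{-3}$, and output the best assignment found. There are $m^{O(2^k)}$ runs, which is polynomial for fixed $k$.

Some $Q'$ is within total variation distance $2^km^{-3}$ of $Q$. The laws of $\Psi$ under $Q$ and under $Q'$ are then within distance $2^km^{-2}$. So the run with $Q'$ and the correct $\eps$ succeeds with probability $1-O(2^km^{-2})$.
\end{proof}

\section{From Noisy XOR to Refutation}
\label{sec:xor}

In this section we prove Theorem~\ref{thm:xor} using the following bound, which is proved in Section~\ref{sec:width}.

\begin{lemma}[Refutation bound]
\label{lem:width}
There is a universal constant $c_0\ge1$ with the following property. Let $k\ge2$, $\delta\in(0,1]$ and $s\ge c_0kn^{k/2}\log n/\delta^3$. For any sets $C_1,\dots,C_s\subseteq[n]$ of size at most $k$,
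\[
\E_\sigma\sup_{\pE}\ \sum_{j=1}^s\sigma_j\,\pE[x_{C_j}]\le\delta s.
\]
\end{lemma}

\subsection{The algorithm}

Let $T$ be the power of two in $[512\log m,\,1024\log m)$, let $s=\lfloor m/T\rfloor$, and let $\delta=\eps\gamma/40$. If $c_1$ is large enough, then $s$ satisfies the hypothesis of Lemma~\ref{lem:width}. In particular, $s\ge\delta^{-3}$. We use only the first $sT$ equations. All vectors below lie in $\R^{sT}$, and $\Pi$ is the projection onto $K=K(C_1,\dots,C_{sT})$. For $I\subseteq[sT]$, let $w|_I$ be the vector $w$ with its coordinates outside $I$ set to zero.

\begin{mdframed}
\begin{algorithm}[Decoding by simulation]
\label{alg:xor}\mbox{}
\begin{description}
\item[Input:] The list $\cH$, the right-hand sides $b$, and the bias $\gamma$.
\item[Output:] A set $\cD\subseteq[m]$ and signs $\hat b_j$ for $j\notin\cD$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Write $1,\dots,sT$ in an $s\times T$ array, and rotate each row cyclically by an independent uniform amount. Let $I_1,\dots,I_T$ be the columns, and define
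\[
F(w)=\frac1T\sum_{t=1}^TF_t(w),\qquad\text{where}\quad F_t(w)=\Pi\Big(\frac T\gamma\,w|_{I_t}\Big).
\]
\item Draw a vector $\xi'$ of independent signs of mean $\gamma$.
\item Using Fact~\ref{fact:proj}(3), compute $Y$ and $Y'$ within distance $1/10$ of $F(b)$ and $F(\xi')$, respectively.
\item Let $\cD$ consist of all $j>sT$ and all $j$ with $Y'_j<1/2$. For $j\notin\cD$, output $\hat b_j=\sgn(Y_j)$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{The equations we keep are correct}

\begin{lemma}
\label{lem:sound}
With probability at least $1-2m^{-3}$, we have $\hat b_j=x^*_{C_j}$ for all $j\notin\cD$.
\end{lemma}
\begin{proof}
Fix the batches $I_1,\dots,I_T$ and a coordinate $j$. The $T$ differences $F_t(\xi)_j-F_t(\xi')_j$ lie in $[-2,2]$. They are independent because the batches are disjoint, and they have mean zero because $\xi$ and $\xi'$ have the same law. By Fact~\ref{fact:mcd},
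\[
\Pr\big[\,|F(\xi)_j-F(\xi')_j|>1/4\,\big]\le2e^{-T/128}\le2m^{-4}.
\]
With probability at least $1-2m^{-3}$, this event occurs for no $j$. Fact~\ref{fact:proj}(2) gives $x^*_{C_j}F(b)_j=F(\xi)_j$. Hence, for every $j\notin\cD$,
\[
x^*_{C_j}Y_j\ \ge\ F(\xi)_j-\tfrac1{10}\ \ge\ F(\xi')_j-\tfrac14-\tfrac1{10}\ \ge\ Y'_j-\tfrac14-\tfrac2{10}\ >\ 0.\qedhere
\]
\end{proof}

\subsection{Few equations are discarded}

\begin{lemma}
\label{lem:approx}
For each $t$, with probability at least $1-e^{-\delta^2s/8}$ over the rotations and $\xi'$, we have $\|F_t(\xi')-\one\|^2\le3\delta m/\gamma$.
\end{lemma}
\begin{proof}
Let $j_r$ be the element of $I_t$ in row $r$, and let $\zeta_r=\xi'_{j_r}$. The $s$ pairs $(j_r,\zeta_r)$ are independent, and $j_r$ is uniform in its row. So the vector $v=\frac T\gamma\,\xi'|_{I_t}=\frac T\gamma\sum_r\zeta_re_{j_r}$ has mean $\one$. Fact~\ref{fact:proj}(1) with $z=\one$ gives
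\[
\|\Pi(v)-\one\|^2\le\ip{v-\one,\,\Pi(v)-\one}\le Z,\qquad\text{where}\quad Z=\sup_{z\in K}\ \ip{v-\one,\,z-\one}.
\]

We bound $\E Z$ by symmetrization. Let $\bar v$ be an independent copy of $v$, built from pairs $(\bar\jmath_r,\bar\zeta_r)$. Exchanging the $r$th pairs of $v$ and $\bar v$ does not change their joint law. Therefore
\begin{align*}
\E Z=\E\sup_{z\in K}\ip{v-\E v,\,z}
&\le\E\sup_{z\in K}\ip{v-\bar v,\,z}
=\frac T\gamma\,\E\sup_{z\in K}\sum_r\sigma_r\big(\zeta_rz_{j_r}-\bar\zeta_rz_{\bar\jmath_r}\big)\\
&\le\frac{2T}\gamma\,\E\sup_{z\in K}\sum_r\sigma_r\zeta_rz_{j_r}
\le\frac{2\delta sT}\gamma.
\end{align*}
In the last step we conditioned on the pairs and applied Lemma~\ref{lem:width} to $C_{j_1},\dots,C_{j_s}$, with the uniform signs $\sigma_r\zeta_r$.

Changing one pair changes $Z$ by at most $4T/\gamma$. By Fact~\ref{fact:mcd}, $Z\le3\delta sT/\gamma\le3\delta m/\gamma$, except with probability $e^{-\delta^2s/8}$.
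\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
Algorithm~\ref{alg:xor} computes $2T$ projections and chooses $\cD$ without reading $b$. By Lemma~\ref{lem:sound}, it remains to bound $|\cD|$.

Since $\delta^2s\ge s^{1/3}$ and $s=\Omega(m/\log m)$, the bound of Lemma~\ref{lem:approx} holds for all $t$ with probability $1-O(m^{-3})$. By convexity, it then holds for the average: $\|F(\xi')-\one\|^2\le3\delta m/\gamma$. Each $j$ with $Y'_j<1/2$ has $F(\xi')_j<0.6$, and so contributes at least $0.16$ to this squared norm. There are thus at most $19\delta m/\gamma\le\eps m/2$ such $j$. The indices $j>sT$ add fewer than $T\le m/s\le\eps m/2$.
\end{proof}

\begin{remark}[Below the $n^{k/2}$ threshold]
\label{rem:subexp}
The degree $2d$ of the pseudo-expectations enters this section only through Lemma~\ref{lem:width} and the running time. For fixed $k$ and $\delta$ and for $2k\le d\le n$, \cite[Theorem 5.1]{GKM22} shows that on any $k$-uniform hypergraph with $s\ge d(n/d)^{k/2}\log^{O(k)}n$ edges, the supremum in Lemma~\ref{lem:width} is at most $\delta s/2$ with probability $1-o(1)$. Its mean is then at most $\delta s$ for large $n$. So for fixed $k,\eps,\gamma$, Algorithm~\ref{alg:xor} achieves the conclusion of Theorem~\ref{thm:xor} in time $n^{O(d)}$ on any $k$-uniform hypergraph with at least $d(n/d)^{k/2}\log^{O(k)}n$ edges. This gives, for noisy XOR, the semirandom trade-off asked for in \cite{BHLM26}. We do not use this remark elsewhere.
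\end{remark}

\section{Proof of the Refutation Bound}
\label{sec:width}

We first bound random sums of quadratic forms, and then apply the bound twice to prove Lemma~\ref{lem:width}.

\subsection{Random sums of bounded-degree graphs}

\begin{lemma}
\label{lem:graph}
Let $V$ be a finite set, and label each $a\in V$ by a monomial $w_a$ of degree at most $k$. Let $G_1,G_2,\dots$ be loopless multigraphs on $V$, each of maximum degree at most $\Delta$, with $M$ edges in total. Give each edge $e$ a fixed sign $\tau_e$, and let $g_i=\sum_{e=\{a,a'\}\in G_i}\tau_ew_aw_{a'}$. Then
\[
\E_\sigma\sup_{\pE}\ \sum_i\sigma_i\,\pE[g_i]\le2\sqrt{\Delta M|V|\log(2|V|)}.
\]
\end{lemma}
\begin{proof}
Assume $M\ge1$. Let $A_i$ be the signed adjacency matrix of $G_i$, and let $D_i$ be its diagonal degree matrix. Cauchy--Schwarz in each row gives $\|A_iv\|^2\le\Delta\,v^\top D_iv$ for all $v$, that is, $A_i^2\preceq\Delta D_i$. Put $\bar d=2M/|V|$, $\Gamma=\bar dI+\sum_iD_i$ and $\tilde A_i=\Gamma^{-1/2}A_i\Gamma^{-1/2}$. Then $\tr\,\Gamma=4M$, and since $\Gamma^{-1}\preceq I/\bar d$,
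\[
\sum_i\tilde A_i^2\preceq\frac1{\bar d}\,\Gamma^{-1/2}\Big(\sum_iA_i^2\Big)\Gamma^{-1/2}\preceq\frac\Delta{\bar d}\,I.
\]
By Fact~\ref{fact:khintchine}, $\E\|\sum_i\sigma_i\tilde A_i\|\le\sqrt{\Delta|V|\log(2|V|)/M}$. For every $\pE$, the matrix $X=(\pE[w_aw_{a'}])_{a,a'}$ is positive semidefinite with unit diagonal. Hence
\[
\sum_i\sigma_i\,\pE[g_i]=\frac12\Big\langle\sum_i\sigma_i\tilde A_i,\ \Gamma^{1/2}X\Gamma^{1/2}\Big\rangle\le\frac{\tr\,\Gamma}2\,\Big\|\sum_i\sigma_i\tilde A_i\Big\|=2M\,\Big\|\sum_i\sigma_i\tilde A_i\Big\|.\qedhere
\]
\end{proof}

\subsection{Finishing the proof of Lemma~\ref{lem:width}}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $L=k\log n$ and $\Delta=L/\delta^2$. We show that the expectation is $O(\delta s)$ whenever $s\ge2n^{k/2}L/\delta^3$. The lemma follows by rescaling $\delta$.

Factor each monomial as $x_{C_j}=u_jp_jq_j$, where $p_j$ and $q_j$ have degree at most $\lfloor k/2\rfloor$ and $u_j$ has degree at most $k\bmod2$. Let $N\le2n^{\lfloor k/2\rfloor}$ and $U\le2n^{k\bmod2}$ be the numbers of monomials of these two kinds. Then $U\le s$, and each of $N$, $U$ and $N\sqrt U$ is $O(n^{k/2})$. Both vertex sets below have size $n^{O(k)}$, so $\log(2|V|)=O(L)$.

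Call a pair $(u,p)$ \emph{heavy} if more than $\Delta$ indices $j$ have $u_j=u$ and $p\in\{p_j,q_j\}$. There are at most $2s/\Delta$ heavy pairs. Call an index $j$ heavy if $(u_j,p_j)$ or $(u_j,q_j)$ is heavy, and light otherwise. It suffices to bound the expected supremum for the two kinds of indices separately.

\parhead{Heavy indices.}
After exchanging $p_j$ and $q_j$ if necessary, $(u_j,p_j)$ is heavy. Let $V$ have a vertex labelled $up$ for each heavy pair $(u,p)$, and a further vertex for each of the $N$ monomials $q$, labelled $q$. Let $G_j$ be the single edge from $(u_j,p_j)$ to $q_j$, so that $g_j=x_{C_j}$. By Lemma~\ref{lem:graph} with maximum degree $1$, the heavy indices contribute
\[
O\Big(\sqrt{s\,(s/\Delta+N)\,L}\Big)=O(\delta s).
\]

\parhead{Light indices.}
Group the light indices by the value of $u_j$, and cut each group into as few blocks of size at most $\lceil s/U\rceil$ as possible. There are at most $2U$ blocks. Write $i\sim j$ if $i$ and $j$ are distinct indices in the same block, and let $f_B=\sum_{j\in B}\sigma_jx_{C_j}$ for each block $B$. For every $\pE$,
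\begin{equation}
\label{eq:cs}
\Big(\sum_B\pE[f_B]\Big)^2\le2U\sum_B\pE[f_B^2]\le2U\big(s+\pE[h]\big),
\qquad h=\sum_{(i,j):\,i\sim j}\sigma_i\sigma_j\,(p_iq_j)(p_jq_i).
\end{equation}
Here we used that $u_iu_j=1$ within a block.

To decouple the signs, let $\Lambda$ be a uniformly random subset of the light indices. Then $h=4\,\E_\Lambda[h_\Lambda]$, where
\[
h_\Lambda=\sum_{i\in\Lambda}\sigma_ig_i,\qquad g_i=\sum_{j\notin\Lambda,\ j\sim i}\sigma_j\,(p_iq_j)(p_jq_i).
\]
Fix $\Lambda$ and the signs $\sigma_j$ for $j\notin\Lambda$. Let $V$ consist of a left and a right copy of each of the $N^2$ pairs $(p,q)$, labelled $pq$. For each term $j$ of $g_i$, give $G_i$ an edge of sign $\sigma_j$ from the left copy of $(p_i,q_j)$ to the right copy of $(p_j,q_i)$.

The edges of $G_i$ at a left vertex come from light indices $j$ that share the pair $(u_j,q_j)$. Those at a right vertex come from light indices that share $(u_j,p_j)$. So $G_i$ has maximum degree at most $\Delta$. The total number of edges is at most $s\lceil s/U\rceil\le2s^2/U$. Apply Lemma~\ref{lem:graph}, and then average over $\Lambda$ and the fixed signs. This gives
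\[
\E_\sigma\sup_{\pE}\pE[h]\le4\,\E_{\Lambda,\sigma}\sup_{\pE}\pE[h_\Lambda]
=O\Big(\sqrt{\Delta\cdot\frac{s^2}U\cdot N^2L}\Big)=O\Big(\frac{sNL}{\delta\sqrt U}\Big).
\]
By \eqref{eq:cs} and Jensen's inequality, the light indices contribute
\[
O\Big(\sqrt{Us+sN\sqrt U\,L/\delta}\Big)=O\Big(\sqrt{s\,n^{k/2}L/\delta}\Big)=O(\delta s).\qedhere
\]
\end{proof}

\appendix
\section{Theorem~\ref{thm:main} without Random Coins}
\label{app:coins}

To make the algorithm deterministic, we take its coins from the literal negations of a few constraints. We first count the coins.

\begin{claim}
\label{claim:coins}
Theorem~\ref{thm:xor} holds for an algorithm that tosses at most $4m$ fair coins.
\end{claim}
\begin{proof}
The rotations use $s\log_2T\le m$ coins. To draw $\xi'_j$, compare a uniform number in $[0,1]$ with $\eta$, revealing its binary digits until one differs from the corresponding digit of $\eta$. Each coin ends a comparison with probability $1/2$. By Fact~\ref{fact:mcd}, $3m$ coins complete all the comparisons, except with probability $e^{-m/6}$.
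\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for deterministic algorithms]
At the threshold $m=c^kn^{k/2}\log^3n/\eps^9$ we have $\log m=O(k\log c\cdot\log n/\sqrt\eps)$, and $m/\log^2m$ is increasing. So the hypothesis implies
\begin{equation}
\label{eq:m}
m\ge c_2^k\,n^{k/2}\log n\,\log^2m/\eps^8,
\end{equation}
where we can make $c_2$ as large as we like by increasing $c$. Step 2 of Section~\ref{sec:csp} uses no coins, so we may assume that $Q$ and $\eps$ are known. For $i\in[k]$, let $y^\circ_i$ be a most likely value of the $i$th coordinate of $y\sim Q$, and let $\rho_i\le1/2$ be the probability of the other value.

\parhead{Case 1: $\rho_i\le\eps/(2k)$ for all $i$.}
Then $Q(y^\circ)>0$, so $P(y^\circ)=1$. Choose $x$ to minimize the number of positions $(j,i)$ at which $\ell_j\odot x|_{\vec C_j}$ differs from $y^\circ$. This is a separate majority vote for each variable. For $x^*$, the number of such positions is a sum of $m$ independent variables in $[0,k]$, each of mean at most $\eps/2$. It is therefore at most $\eps m$, except with probability $e^{-\eps^2m/(2k^2)}\le1/m$. Every constraint violated by $x$ contains such a position, so $\val_\Psi(x)\ge1-\eps$.

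\parhead{Case 2: $\rho_i>\eps/(2k)$ for some $i$.}
The $i$th coordinates of $\ell_1,\dots,\ell_m$ are independent signs whose means have absolute value at most $1-\eps/k$. A product of $\lambda=\lceil4k\log m/\eps\rceil$ of them has mean at most $m^{-4}$ in absolute value. Let $m_0=\lfloor\eps m/(16\lambda)\rfloor$. Set aside the first $4m_0\lambda\le\eps m/4$ constraints, and use them to form $4m_0$ disjoint products. The resulting string is independent of the other constraints and within total variation distance $m^{-3}$ of uniform.

Split the other constraints into groups of exactly $m_0$, leaving out fewer than $m_0\le\eps m/16$. For each group and each $S\in\cS$, run the algorithm of Claim~\ref{claim:coins} on the equations of $\psi^{(S)}$ in that group. Every run uses the same string as its coins.

Since $m_0=\Omega(\eps^2m/(k\log m))$, inequality \eqref{eq:m} gives $m_0\ge c_1kn^{k/2}\log n\log m_0/\theta^6$. So Theorem~\ref{thm:xor} applies to each run with $\theta$ in place of $\eps$. Inequality \eqref{eq:m} also gives $m_0\ge\sqrt m$. By a union bound, all runs succeed except with probability $m^{-3}+O(2^km/m_0^4)=O(2^k/m)$.

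We then know $x^*_{j,S}$ for all $S\in\cS$ and all $j$ in a set $J$ with
\[
|J|\ge\Big(1-\frac\eps4-\frac\eps{16}-\frac\eps8\Big)m\ge\Big(1-\frac\eps2\Big)m.
\]
Solve these equations by Gaussian elimination. By Claim~\ref{claim:round}, the solution has value at least $1-\eps$, except with probability $e^{-\eps^2m/32}\le1/m$. In both cases the total failure probability is $O(2^k/m)\le1/\poly(n)$.
\end{proof}

\end{document}
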